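# Rejecting a Model versus Finding a Better One: Sharp Worst-Case Bounds for Multiple Model Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard tests for comparing $l$ models reject a candidate by selecting a reference and showing that the reference fits better. We determine how much data this strategy can waste relative to the best possible test. The worst case is taken over candidate models and classes of alternatives, references may be weighted, and the error probabilities $\alpha,\beta<1/4$ are fixed.

For Gaussian data of dimension $d$ with known covariance, and discrepancy differences affine in the mean, the worst-case ratio of sample sizes is $(1+o(1))\sqrt{d/2}\,/(z_\alpha+z_\beta)$ as $d\to\infty$. Data splitting attains this value. No procedure that validly reports a better reference improves on it, post selection inference included. When $d\le l$, as for a vector of $l$ discrepancy estimates, the worst-case ratio is $\Theta(\sqrt l)$. For the Maximum Mean Discrepancy with a bounded kernel, known model embeddings and finite-sample validity under all distributions, it is instead $\Theta(l)$. The Gaussian upper bound is an existence result, not an efficient algorithm.

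## 1 Introduction

Suppose that $l$ models, possibly all wrong, are proposed for one sample, and we must decide which of them are worse than the best. Lim, Yamada, Schölkopf and Jitkrittum [1] gave two kernel tests for this task, extending the two-model test of [2]. Both choose a reference model and compare each candidate with it. RelMulti makes the choice on a separate part of the sample. RelPSI uses the whole sample and conditions on the choice. Their comparison of the power of the two tests covers $l=2$.

Later methods keep this design. Zhang, Lee and Lei [3] use a weighted reference. Kim and Ramdas [4] prove that a split test attains the local minimax separation rate over classes indexed by the number of close competitors.

A test need not find a reference, however. Group the competitors of a candidate in pairs. If the candidate is best, each competitor has a nonpositive advantage over it, so the product of the two advantages in each pair is nonnegative. A significantly negative sum of products therefore rejects the candidate without indicating any better model.

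This raises two questions. How much is lost by insisting on a reference? How much of that loss is due to splitting? We answer both in the worst case. The table gives the largest ratio between the sample size needed with a reference and the sample size needed by an unrestricted test.

| Setting (Section 2) | Worst-case ratio |
|---|---|
| Gaussian, known covariance, dimension $d\to\infty$ | $(1+o(1))\sqrt{d/2}\,/(z_\alpha+z_\beta)$ |
| Gaussian, known covariance, $l$ models, $d\le l$ | $\Theta(\sqrt l)$ |
| Distribution-free, bounded kernel, $l$ known embeddings | $\Theta(l)$ |

In each row, the upper bound is attained by data splitting with a weighted reference. The lower bound applies to every test that validly reports a reference. The worst-case cost therefore comes from finding the reference, and reusing the sample does not remove it.

The main result is the first upper bound. It converts an arbitrary test of an arbitrary convex hypothesis on a Gaussian mean into a rule that finds a separating hyperplane.

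**Earlier work.** The power of data splitting has been studied since Cox [5]. Fithian, Sun and Taylor [6] show that splitting is generally inadmissible among selective tests. Gerber, Han and Polyanskiy [7] show that split classifier tests are optimal, or nearly so, for several specific classes.

The closest work on convex Gaussian hypotheses is by Blanchard, Carpentier and Gutzeit [8]. They place the Euclidean separation rate between orders $n^{-1/2}$ and $(d/n)^{1/2}$, and find it for balls. Their confidence-ball argument yields an $O(d)$ bound on our ratio. Gaps of order $\sqrt d$ between estimating an optimal value and finding a good decision are known in particular problems [9]. To our knowledge, no earlier result shows that $\sqrt d$ is the largest gap over all convex hypotheses and all alternatives, or identifies the constant.

Our proof uses a central limit theorem for inner products of independent vectors. Jiang, Lee and Vempala [10] study such limits for isotropic log-concave vectors. The vectors here need not be log-concave, and Gaussian mixtures appear in the limit.

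## 2 Background

Let $P_1,\dots,P_l$ be the models and $R$ the data distribution. Write $D_j=D(P_j,R)$, where $D$ is a discrepancy such as the squared Maximum Mean Discrepancy (MMD, [11]) or the squared Kernel Stein Discrepancy (KSD, [12]). We test the candidate $P_1$. The *advantage* of $P_j$ is $A_j=D_1-D_j$.

**Gaussian setting.** A sample of size $n$ is an observation from $\mathcal N(\theta,I_d/n)$, and each $A_j$ is a known affine function of $\theta\in\mathbb R^d$. We allow real $n>0$. This setting includes two cases from [1].

- A Gaussian vector of $l$ discrepancy estimates with known nonsingular covariance gives $d=l$ after whitening. This is the approximation on which RelPSI is built.
- In the mean shift problem, $P_j=\mathcal N(c_j,I_d)$ and $R=\mathcal N(\theta,I_d)$. Then $D_j$ is a fixed positive multiple of $|c_j-\theta|^2$, for MMD with the linear kernel and for KSD with a Gaussian or inverse multiquadric kernel. For KSD this holds because the two score functions differ by the constant $c_j-\theta$. No approximation is involved.

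**Distribution-free setting.** We observe $n$ independent draws from an arbitrary $R$. Here $D$ is the squared MMD for a bounded kernel $k$. The mean embeddings $\mu_j$ of the models are known, and $\mu_j\ne\mu_1$ for $j\ge2$. Writing $Rf=\int f\,dR$, we have
$$A_j=R\psi_j,\qquad \psi_j(x)=\|\mu_1-k(x,\cdot)\|^2-\|\mu_j-k(x,\cdot)\|^2 .$$
In particular $P_1\psi_j<0$.

**Notation.** Let $\Phi$ be the standard normal distribution function, $z_p=\Phi^{-1}(1-p)$, and $\gamma=\mathcal N(0,I_d)$. We fix $\alpha,\beta\in(0,1/4)$ and put $\Delta=z_\alpha+z_\beta$. Implicit constants may depend on $\alpha$ and $\beta$. The support function of a set $C$ is $h_C(v)=\sup_{x\in C}\langle v,x\rangle$.

## 3 Proposal: splitting with a weighted reference

**Problem.** Test $H_0:\max_{j\ge2}A_j\le0$ at level $\alpha$, with power at least $1-\beta$ on a given class $\mathcal Q$ of alternatives. Both $H_0$ and $\mathcal Q$ are nonempty.

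Running such a test for every candidate keeps the false positive rate of [1] at most $\alpha$.

A *reference* is a probability vector $w$ on $\{2,\dots,l\}$. Its advantage is $A_w=\sum_jw_jA_j$. For MMD, convexity shows that if $A_w>0$, the mixture $\sum_jw_jP_j$ fits better than $P_1$.

- A *referenced test* reports a reference $w$ whenever it rejects. Under every distribution in the setting, it satisfies $\mathbb P(\text{reject and }A_w\le0)\le\alpha$.
- A *split test* uses one part of the sample to choose $w$ and a level-$\alpha$ test of $A_w\le0$. It applies that test to the other part.

Every split test is referenced. In the Gaussian setting RelMulti is a split test, and RelPSI is referenced because it controls the selective type-I error. Let
$$n_{\rm test}\le n_{\rm ref}\le n_{\rm split}$$
be the infima of the total sample sizes at which arbitrary, referenced and split tests solve the problem. We consider only problems with $n_{\rm test}<\infty$.

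### 3.1 Selecting a reference in the Gaussian setting

Here $H_0$ is a polyhedron. The next theorem allows any closed convex set.

**Theorem 3.1 (From a test to a separating hyperplane).** *Fix $0<\kappa<\sqrt2\Delta$, $0<r<\Delta-\kappa/\sqrt2$ and $0<p<1/2$. The following holds for all $d\ge d_0(\alpha,\beta,\kappa,r,p)$.*

*Let $C\subset\mathbb R^d$ be nonempty, closed and convex. Let $\varphi$ be any level-$\alpha$ test of $\theta\in C$ with sample size $n$. There is a randomized rule that, from a sample of size $n\sqrt d/\kappa$, returns a unit vector $v$ such that*
$$\mathbb P_\theta\big(\langle v,\theta\rangle-h_C(v)\ge r/\sqrt n\big)\ge1-2p$$
*at every $\theta$ where $\varphi$ has power at least $1-\beta$.*

The proof is in Appendix B. If no hyperplane can be found, then a trimmed posterior mean of $\theta$ lies near $C$. We show that $\varphi$ cannot distinguish this posterior mean from $\theta$ well enough to have the assumed level and power.

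That step rests on the following result. Call a random vector *dominated* if it has the law of $\mathbb E[g\mid\mathcal F]$ for some $g\sim\gamma$ and some $\sigma$-field $\mathcal F$.

**Theorem 3.2 (Weak dominated signals are nearly Gaussian mixtures).** *Fix $\kappa_0<\infty$. Let $u\in\mathbb R^d$ be dominated, let $\xi\sim\gamma$ be independent of $u$, and let $a>0$ satisfy $a^2\sqrt d\le\kappa_0$. The law of $au+\xi$ is within total variation $o(1)$ of a finite mixture of laws*
$$\mathcal N(0,I+a^2\Sigma),\qquad 0\preceq\Sigma\preceq I.$$
*The error tends to zero as $d\to\infty$, uniformly in $u$ and $a$.*

The proof is in Appendix A.

### 3.2 Selecting a reference in the distribution-free setting

Put $\psi_\lambda=\sum_j\lambda_j\psi_j$ and
$$\mathcal E=\{1+\psi_\lambda:\ \lambda\ge0,\ 1+\psi_\lambda\ge\tfrac12\text{ everywhere}\}.$$
The test associated with $e\in\mathcal E$ rejects when $\prod_ie(X_i)\ge1/\alpha$ on fresh data, and reports $w\propto\lambda$. By Markov's inequality it has level $\alpha$ for $A_w\le0$. If $\lambda=0$, it never rejects.

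To select $e$, maximize $\sum_i\log e(X_i)$ on each of several batches. Then keep the maximizer whose test rejects most often on validation batches. Appendix D gives the batch sizes. The procedure depends on $\mathcal Q$ only through $n_{\rm test}$.

## 4 Performance analysis

**Theorem 4.1 (Exact price in dimension $d$).** *Over all problems in the Gaussian setting of dimension $d$, with any finite number of models, both $\sup n_{\rm ref}/n_{\rm test}$ and $\sup n_{\rm split}/n_{\rm test}$ equal*
$$(1+o(1))\,\frac{\sqrt{d/2}}{z_\alpha+z_\beta}\qquad(d\to\infty).$$

**Theorem 4.2 (Price for $l$ models).** *Over all problems in the Gaussian setting with at most $l$ models and $d\le l$, both suprema are $\Theta(\sqrt l)$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Both lower bounds already hold for mean shift problems.

The Gaussian assumption cannot be dropped from Theorem 4.2.

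**Theorem 4.3 (Distribution-free price).** *Over all problems in the distribution-free setting with at most $l$ models, both suprema are $\Theta(l)$. The procedure of Section 3.2 attains the upper bound. The lower bound holds on a finite sample space, for a suitably chosen kernel, with $n_{\rm test}=O(1)$.*

The proof is in Appendices D and E.

**Remark (Split proportion).** The split test in Theorem 4.1 uses only $O(n_{\rm test})$ observations for testing, at any fixed accuracy in the leading constant. Almost all of its data go to selection.

**Remark (Weights are needed).** Take $A_2=\theta_1+\theta_2/\varepsilon$ and $A_3=\theta_1-\theta_2/\varepsilon$, with alternatives $\theta=(1,\pm2\varepsilon)$. Equal weights work with $O(1)$ observations. Choosing a single better model requires the sign of $\theta_2$, and hence order $\varepsilon^{-2}$ observations. With single-model references the ratio is therefore unbounded even for $l=3$.

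## 5 Worst-case examples

We describe the three problems used for the lower bounds. They are extremal constructions, and we do not claim that typical applications lose as much.

Each null hypothesis is given by affine inequalities. To turn these into models, take a point $c_1$ that satisfies all of them strictly. Let $c_j$ be its reflection in the $j$th bounding hyperplane. Then $|c_1-x|^2-|c_j-x|^2$ is a positive multiple of the $j$th constraint function. In the Gaussian examples, rescaling $\theta$ multiplies all sample sizes by the same factor.

Two of the examples use the following constraints on $(y,t)\in\mathbb R^b\times\mathbb R^b$:
$$y_j-t_j\le0,\qquad -y_j-t_j\le0\quad(1\le j\le b),\qquad \sum_jt_j-\frac b2\le0. \tag{1}$$
They imply $\|y\|_1\le b/2$.

**1. Ball.** Fix $\varepsilon>0$. Let $\rho^2=d^{3/4}$ and $\rho_0^2=\rho^2-(\Delta+\varepsilon)\sqrt{2d}$. The null is a polytope lying between the centered balls of radii $\rho_0$ and $\rho_0+1/d$. The alternatives form the sphere of radius $\rho$.

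**2. Hidden offsets** ($l=4b+2$, $d=2b$). Write $\theta=(y,b^{-3}t)$. The null consists of (1) and $|y_j|\le1$ for all $j$. The alternatives have $y\in\{\pm1\}^b$ and $t\in[-b^2,b^2]^b$.

**3. Shared polynomial** ($l=3b+2$). This example borrows the consistency check of verifiable secret sharing [13].

Let $b\ge12$ be divisible by 4, and put $\delta=b^{-2}$. Let $\mathbb F$ be a finite field of characteristic 2 with more than $b$ elements. Identify $1,\dots,b$ with distinct nonzero elements of $\mathbb F$. Let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often.

The sample space contains the *rows* $(j,f)$, where $1\le j\le b$ and $f$ is a polynomial over $\mathbb F$ of degree less than $b/4$. It also contains $2b$ points $o_j^\pm$. With $\mathbf e_j$ the standard basis of $\mathbb R^b$, define
$$F(j,f)=\Big(\frac{b\,\chi(f(0))}{1-\delta}\mathbf e_j,\ 0,\ \mathbf e_j\Big),\qquad F(o_j^\pm)=(0,\ \pm b^5\mathbf e_j,\ 0).$$
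The kernel is $k(x,x')=\langle F(x),F(x')\rangle$. Write $RF=(y,t,q)$. The null consists of (1) and $q_j\le2/b$ for all $j$.

Take $c_1$ with $y_j=0$, $t_j=1/4$ and $q_j=1/(2b)$. This point and its reflections satisfy $|y_j|\le bq_j$ and $\sum_jq_j+\|t\|_1/b^5\le1$. Every such point is the mean of $F$ under some distribution, since unused mass can be divided equally between $o_1^+$ and $o_1^-$. These distributions are the models.

An alternative is indexed by $t\in[-b^2,b^2]^b$ and a symmetric bivariate polynomial $H$ of degree less than $b/4$ in each variable. It gives mass $(1-\delta)/b$ to each row $(j,H(j,\cdot))$ and mass $\delta(1\pm t_j/b^2)/(2b)$ to $o_j^\pm$. Its mean has $y_j=\chi(H(j,0))$, the given $t$, and $q_j=(1-\delta)/b$.

## References

[1] J. N. Lim, M. Yamada, B. Schölkopf, W. Jitkrittum. Kernel Stein tests for multiple model comparison. NeurIPS, 2019.

[2] W. Bounliphone, E. Belilovsky, M. Blaschko, I. Antonoglou, A. Gretton. A test of relative similarity for model selection in generative models. ICLR, 2016.

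[3] T. Zhang, H. Lee, J. Lei. Winners with confidence: discrete argmin inference with an application to model selection. arXiv:2408.02060.

[4] I. Kim, A. Ramdas. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

[5] D. R. Cox. A note on data-splitting for the evaluation of significance levels. Biometrika, 1975.

[6] W. Fithian, D. Sun, J. Taylor. Optimal inference after model selection. arXiv:1410.2597.

[7] P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085.

[8] G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[10] H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. arXiv:1909.13127.

[11] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.

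[12] Q. Liu, J. Lee, M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. ICML, 2016.

[13] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

[14] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[15] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[17] G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. Ann. Statist., 1997.

[18] T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.

[19] M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. Ann. Statist., 2025.

# Supplementary

We use four standard inequalities.

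- **Talagrand's inequality [14].** A random vector $x$ with law $\nu$ can be coupled with $g\sim\gamma$ so that $\mathbb E|x-g|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **Gaussian Poincaré inequality.** For smooth vector-valued $f$, $\mathbb E|f(g)-\mathbb Ef(g)|^2\le\mathbb E\|Df(g)\|_F^2$.
- **Donsker–Varadhan inequality.** $\nu f\le\mathrm{KL}(\nu\|\nu')+\log\nu'e^f$.
- **Gaussian shifts.** $\mathrm{TV}(\mathcal N(x,I),\mathcal N(x',I))\le|x-x'|$.

## A Weak dominated signals

Let $u$ be dominated and $\Sigma=\mathbb Euu^\top$. Jensen's inequality gives
$$\Sigma\preceq I,\qquad \mathbb E\langle x,u\rangle^4\le3|x|^4,\qquad \mathbb Ee^{\langle x,u\rangle}\le e^{|x|^2/2}.$$
It also gives $\mathbb Ee^{c|u|^2/d}\le(1-2c/d)^{-d/2}=O(1)$ for fixed $c>0$ and large $d$. For any random scalar or vector $e$ on the same space, applying $\Sigma\preceq I$ row by row yields
$$\|\mathbb E\,eu^\top\|_F\le(\mathbb E|e|^2)^{1/2}. \tag{2}$$

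For any square-integrable $u$, define
$$\iota(u)=d^{-1/2}\sup_{|\omega|\le1}\big\|\mathbb E[\omega(u)(uu^\top-\mathbb Euu^\top)]\big\|_F .$$
The supremum is attained by a $\{\pm1\}$-valued function. To see this, maximize $\mathbb E|\langle B,uu^\top-\mathbb Euu^\top\rangle|$ over $\|B\|_F=1$ and take the sign.

For dominated $u$ and any $\omega\in L^4$,
$$\|\mathbb E[\omega(u)(uu^\top-\Sigma)]\|_F\le4\|\omega\|_4\sqrt{d\,\iota(u)}. \tag{3}$$
Indeed, the part where $|\omega|\le M$ contributes at most $M\iota(u)\sqrt d$. The remainder has operator norm at most $(\sqrt3+1)\|\omega1_{|\omega|>M}\|_2\le3\|\omega\|_4^2/M$. Multiply this by $\sqrt d$, add the two parts, and optimize over $M$.

**Lemma A.1 (Inner products).** *Let $u=u_d$ be dominated, with $\iota(u)\to0$ as $d\to\infty$. Let $u'$ be an independent copy. Put $W=\langle u,u'\rangle/\sqrt d$ and $V=\operatorname{tr}\Sigma^2/d$. Then $\mathbb Ee^{tW}-e^{t^2V/2}\to0$, uniformly for $t$ in bounded sets.*

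*Proof.* Write $s=t/\sqrt d$, and let $\mathbb E'$ average over $u'$. All estimates below are uniform for bounded $t$. For $K\ge0$, define
$$\omega_y(u')=\exp\big(s\langle y,u'\rangle-s^2K^2|u'|^2/2\big),\qquad r_K(y)=\mathbb E'[(u'-s\Sigma y)\,\omega_y(u')].$$
We have $\|\omega_y\|_4\le e^{2t^2|y|^2/d}$. Together with (2), this gives $\mathbb E|r_0(u)|^2\le C_0^2$ for large $d$, where $C_0$ depends only on the bound on $t$.

*Step 1: $r_0(u)$ can be recovered from a very noisy copy of $u$.* Fix $K\ge1$ and let $Y=u+Kg$, with $g\sim\gamma$ independent. Gaussian integration gives
$$\mathbb E[r_K(Y)\mid u]=r_0(u)-s^2K^2\,\Sigma\,\mathbb E'[u'e^{tW}].$$
By (2), the last term is $O(1/d)$ in $L^2$. The Jacobian of $r_K$ is
$$Dr_K(y)=s\,\mathbb E'[\omega_y(u'u'^\top-\Sigma)]-s^2\,\Sigma y\,\mathbb E'[\omega_yu']^\top .$$
By (2) and (3),
$$\|Dr_K(y)\|_F\le\Big(4|t|\sqrt{\iota(u)}+\frac{t^2|y|}{d}\Big)e^{2t^2|y|^2/d}.$$
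For fixed $K$, each exponential moment of $|Y|^2/d$ stays bounded. Hence $\mathbb E\|Dr_K(Y)\|_F^2\to0$. The Poincaré inequality, applied conditionally on $u$, gives
$$\mathbb E|r_K(Y)-r_0(u)|^2\to0. \tag{4}$$

*Step 2: $u$ itself cannot be recovered.* Let $m(Y)=\mathbb E[u\mid Y]$. Under the product of the marginal laws of $u$ and $Y$, the exponential of $\langle m(Y),u\rangle-|m(Y)|^2/2$ has mean at most one. The Donsker–Varadhan inequality therefore gives
$$\tfrac12\mathbb E|m(Y)|^2\le I(u;Y)\le\frac{\mathbb E|u|^2}{2K^2}\le\frac d{2K^2}.$$
Combining this with (4),
$$\frac{|\mathbb E\langle u,r_0(u)\rangle|}{\sqrt d}\le\frac{|\mathbb E\langle m(Y),r_K(Y)\rangle|}{\sqrt d}+o(1)\le\frac{C_0}K+o(1).$$
Since $K$ is arbitrary, the left side tends to zero.

*Step 3: a differential equation.* By the definition of $r_0$, we have shown that
$$\mathbb E\big[(W-t\,u^\top\Sigma u/d)\,e^{tW}\big]\to0.$$
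Apply (3) with $\omega(u)=\mathbb E'e^{tW}$, and use $\|\Sigma\|_F\le\sqrt d$. This allows us to replace $u^\top\Sigma u/d$ by $V$. Thus $\Lambda(t)=\mathbb Ee^{tW}$ satisfies $\Lambda'(t)-tV\Lambda(t)\to0$ uniformly on bounded sets. Since $\Lambda(0)=1$ and $0\le V\le1$, integrating $(e^{-t^2V/2}\Lambda)'$ proves the claim. ∎

**Lemma A.2.** *Under the assumptions of Lemma A.1, if $\kappa=a^2\sqrt d$ stays bounded, then the total variation distance between the law of $au+\xi$ and $\mathcal N(0,I+a^2\Sigma)$ tends to zero.*

*Proof.* Let $v\sim\mathcal N(0,\Sigma)$ be independent of $u$. Let $L_u$ and $L_v$ be the densities of $au+\xi$ and $av+\xi$ with respect to $\gamma$. The usual second moment identity [15] is $\int L_uL_v\,d\gamma=\mathbb Ee^{a^2\langle u,v\rangle}$. It gives
$$\int(L_u-L_v)^2d\gamma=\mathbb Ee^{\kappa W}-2\,\mathbb Ee^{\kappa^2u^\top\Sigma u/(2d)}+\mathbb Ee^{\kappa^2v^\top\Sigma v/(2d)}.$$
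Each expectation is $e^{\kappa^2V/2}+o(1)$. For the first, use Lemma A.1. For the other two, use $\mathbb E|u^\top\Sigma u/d-V|\le\iota(u)$, the bound $\operatorname{Var}(v^\top\Sigma v/d)\le2/d$, and bounded exponential moments. ∎

**Proof of Theorem 3.2.** We partition the law of $u$ into pieces to which Lemma A.2 applies. The energy increment argument is in the style of weak regularity [16].

*Restoring domination on a piece.* Realize $u=\mathbb E[g\mid u]$. Let $S$ be an event determined by $u$, with probability $p_S>0$. Put $h_S=\log(1/p_S)$, and write $\mathbb E_S$ for expectation given $S$.

Given $S$, the law of $g$ has density at most $1/p_S$ with respect to $\gamma$. Talagrand's inequality provides $g_S\sim\gamma$ with $\mathbb E_S|g-g_S|^2\le2h_S$. Hence $v_S=\mathbb E_S[g_S\mid u]$ is dominated, is a function of $u$, and satisfies
$$\mathbb E_S|u-v_S|^2\le2h_S. \tag{5}$$
By (2), whenever $|\omega|\le1$,
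$$\|\mathbb E_S[\omega(u)(uu^\top-v_Sv_S^\top)]\|_F\le2\sqrt{2h_S}+2h_S\le1+4h_S.$$
Let $\Sigma_S=\mathbb E_Suu^\top$, and let $\iota_S$ be the value of $\iota$ for the conditional law of $u$. It follows that
$$\|\Sigma_S\|_F\le\sqrt d+1+4h_S,\qquad \iota(v_S)\le\iota_S+\frac{2(1+4h_S)}{\sqrt d}. \tag{6}$$

*Choosing the pieces.* Define the energy of a partition to be $d^{-1}\sum_Sp_S\|\Sigma_S\|_F^2$. If there are at most $\sqrt d$ cells, then $\sum_Sp_Sh_S^2\le\sqrt d$, because $x\log^2(1/x)\le1$ on $(0,1]$. By (6), the energy is then at most 4 for large $d$.

Start from the trivial partition. At each step, split every cell according to a sign function attaining $\iota_S$. By Pythagoras' theorem and Cauchy–Schwarz, the energy increases by at least $\sum_Sp_S\iota_S^2$.

Perform $J=\lfloor\frac12\log_2d\rfloor$ steps. One of the partitions encountered satisfies
$$\sum_Sp_S\iota_S^2\le4/J,\qquad \sum_Sp_Sh_S\le\log d.$$
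By (6), $\sum_Sp_S\,\iota(v_S)\to0$ for this partition.

*Conclusion.* By (5), replacing $u$ by $v_S$ on each cell changes the law of $au+\xi$ by at most $a\sqrt{2\log d}=o(1)$. By Markov's inequality, $\iota(v_S)=o(1)$ outside cells of total probability $o(1)$. Lemma A.2 holds along every admissible sequence, so it applies uniformly to the remaining cells. None of these bounds depends on $u$. ∎

For $\mu\ge0$, let $T_\mu(x)=\Phi(\Phi^{-1}(x)-\mu)$ on $[0,1]$. This function is increasing and convex in $x$, decreasing in $\mu$, and jointly continuous.

**Corollary A.3.** *In the setting of Theorem 3.2, let $g\sim\gamma$ be independent of $\xi$. Uniformly over measurable $f:\mathbb R^d\to[0,1]$,*
$$\mathbb Ef(au+\xi)\ge T_{a^2\sqrt{d/2}}\big(\mathbb Ef(ag+\xi)\big)-o(1).$$

*Proof.* By Theorem 3.2, it suffices to compare $N_0=\mathcal N(0,I+a^2\Sigma)$ with $N_1=\mathcal N(0,(1+a^2)I)$, uniformly over $0\preceq\Sigma\preceq I$. In coordinates that are standard under $N_0$,
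$$\log\frac{dN_1}{dN_0}=\frac12\sum_i\Big(\frac{\eta_i}{1+\eta_i}x_i^2-\log(1+\eta_i)\Big),\qquad0\le\eta_i\le a^2.$$
From any sequence of instances, extract a subsequence along which $a^2\sqrt{d/2}$ converges and $\frac12\sum_i\eta_i^2\to\mu^2$. Then $\mu\le\lim a^2\sqrt{d/2}$.

Since $\max_i\eta_i\to0$, the log likelihood ratio converges in law to $\mathcal N(-\mu^2/2,\mu^2)$ under $N_0$ and to $\mathcal N(\mu^2/2,\mu^2)$ under $N_1$. The Neyman–Pearson lemma gives $N_0f\ge T_\mu(N_1f)-o(1)$. ∎

## B Gaussian upper bounds

**Proof of Theorem 3.1.** Rescale so that $n=1$. The selection sample is $Y=\theta+\sigma g$, where $g\sim\gamma$ and $\sigma^2=\kappa/\sqrt d$. Let $\pi$ be the power function of $\varphi$, and let $\Theta=\{\pi\ge1-\beta\}$.

*Step 1: reduction to a prior.* Markov kernels from $\mathbb R^d$ to the unit sphere, identified almost everywhere, form a convex set that is compact in the usual weak topology on decision rules. The failure set $\{v:\langle v,\theta\rangle-h_C(v)<r\}$ is open. Hence the failure probability at $\theta$ is affine and lower semicontinuous in the rule.

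By the minimax theorem, it suffices to achieve average failure probability at most $2p$ for each finitely supported prior $\Pi$ on $\Theta$.

*Step 2: the rule.* Let $\Pi_y$ be the posterior given $Y=y$. Consider its zonoid trimmed region [17],
$$M(y)=\{\text{mean of }\nu:\ \nu\text{ a probability measure with }\nu\le\Pi_y/p\}.$$
This set is compact and convex. Let $B=\{y:\operatorname{dist}(M(y),C)\le r\}$.

For $y\notin B$, let $v$ be the direction of the shortest vector in $M(y)-C$. Then $\langle v,x\rangle>h_C(v)+r$ on $M(y)$. The posterior probability of $\{\langle v,\theta\rangle\le h_C(v)+r\}$ is less than $p$. Otherwise, conditioning on this event would give a mean in $M(y)$ that violates the inequality.

It remains to prove that $\mathbb P(Y\in B)<p$ for large $d$. Suppose that this fails.

*Step 3: a change of measure.* For $y\in B$, choose measurably a probability measure $\nu_y\le\Pi_y/p$ whose mean $m(y)$ is within $r$ of $C$. For instance, take the feasible probability vector of least norm. Define
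$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac{1_B(Y)\,\nu_Y(\theta)}{\mathbb P(Y\in B)\,\Pi_Y(\theta)}\le p^{-2}.$$
Then $\tilde{\mathbb E}[\theta\mid Y]=m(Y)$. The Neyman–Pearson lemma for Gaussian shifts shows that $\pi\le\Phi(r-z_\alpha)$ within distance $r$ of $C$. Therefore
$$\tilde{\mathbb E}\pi(\theta)\ge1-\beta,\qquad \tilde{\mathbb E}\pi(m(Y))\le\Phi(r-z_\alpha). \tag{7}$$

*Step 4: a common center for $\theta$ and $m(Y)$.* Let $g'\sim\gamma$ be independent of $(\theta,Y)$ under both measures. Put $\tau=\sqrt\sigma$ and
$$Z=Y+\tau g',\qquad \zeta=\frac{\tau g-\sigma g'}{\sqrt{\sigma^2+\tau^2}},\qquad \tau'=\tau+\frac{\sigma^2}\tau,\qquad \sigma'=\sigma\sqrt{1+\sigma}.$$
Let $\mathcal F$ be generated by $(Y,g')$. Direct substitution gives the first identity below. Conditioning it on $\mathcal F$ gives the second:
$$\theta+\tau'g'=Z-\sigma'\zeta,\qquad m(Y)+\tau'g'=Z-\sigma'\tilde{\mathbb E}[\zeta\mid\mathcal F]. \tag{8}$$

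Under $\mathbb P$, the vector $\zeta$ is standard Gaussian and independent of $Z$. The chain rule for relative entropy gives
$$\tilde{\mathbb E}\,\mathrm{KL}(\tilde{\mathbb P}_{\zeta\mid Z}\|\gamma)\le2\log(1/p).$$
Apply Talagrand's inequality conditionally on $Z$, with a measurable choice of optimal couplings. Under $\tilde{\mathbb P}$ we obtain $\zeta_0\sim\gamma$, independent of $Z$, such that
$$\tilde{\mathbb E}|\zeta-\zeta_0|^2\le4\log(1/p). \tag{9}$$
Put $u=\tilde{\mathbb E}[\zeta_0\mid\mathcal F]$. Since $Z$ is $\mathcal F$-measurable, $u$ is dominated conditionally on $Z$.

*Step 5: the contradiction.* As $d\to\infty$, we have $\tau'\to0$ and $\sigma'\to0$. Put $s=(1-\tau'^2)^{1/2}$, and let $\xi\sim\gamma$ be independent of everything else. Then $\tau'g'+s\xi$ is standard Gaussian and independent of $(\theta,Y)$. By (8), (9) and the bound for Gaussian shifts,
$$\tilde{\mathbb E}\pi(\theta)=\tilde{\mathbb E}\varphi(Z-\sigma'\zeta_0+s\xi)+o(1),$$
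$$\tilde{\mathbb E}\pi(m(Y))=\tilde{\mathbb E}\varphi(Z-\sigma'u+s\xi)+o(1).$$

Apply Corollary A.3 conditionally on $Z$, with $f(x)=\varphi(Z-sx)$ and $a=\sigma'/s$. Note that $a^2\sqrt d\to\kappa$. Averaging over $Z$ and using the convexity of $T_\mu$, we get
$$\tilde{\mathbb E}\pi(m(Y))\ge\Phi(z_\beta-\kappa/\sqrt2)-o(1).$$
The error is uniform in $C$, $\varphi$ and $\Pi$. Since $r-z_\alpha<z_\beta-\kappa/\sqrt2$, this contradicts (7) for $d\ge d_0$. ∎

**Upper bounds in Theorems 4.1 and 4.2.** Take $n>n_{\rm test}$, let $C$ be the null polyhedron, and apply Theorem 3.1 with $p=\beta/3$.

If $h_C(v)=\infty$, do not reject. Otherwise linear programming duality gives a nonzero $\lambda\ge0$ such that
$$\langle v,\theta\rangle-h_C(v)=\sum_j\lambda_jA_j(\theta)\qquad\text{for all }\theta.$$
Choose $w\propto\lambda$, and run the one-sided $z$-test of $A_w\le0$ on a fresh sample of size $n(z_\alpha+z_p)^2/r^2$. The overall power is at least $1-3p=1-\beta$. Hence
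$$\frac{n_{\rm split}}{n_{\rm test}}\le\frac{\sqrt d}\kappa+\frac{(z_\alpha+z_p)^2}{r^2}\qquad(d\ge d_0).$$
Letting $d\to\infty$ and then $\kappa\uparrow\sqrt2\Delta$ gives the upper bound in Theorem 4.1.

Now fix $\kappa$ and $r$. A problem with $d<d_0$ can be padded with simulated noise coordinates. The ratio is therefore $O(\sqrt d)$ for every $d$, which gives the upper bound in Theorem 4.2. ∎

## C Gaussian lower bounds

All the lower bounds use one observation. Suppose that, under a prior on $\mathcal Q$, every rule with sample size $N$ finds a reference with $A_w>0$ with probability at most $1/2+o(1)$. A referenced test then has average power at most $1/2+\alpha+o(1)<1-\beta$. Thus $n_{\rm ref}\ge N$ eventually.

**Lower bound in Theorem 4.1.** Use Example 1. For $X\sim\mathcal N(\theta,I)$, the variable $(|X|^2-d-|\theta|^2)/\sqrt{2d}$ is asymptotically standard normal, uniformly over $|\theta|\le\rho$. The values of $|\theta|^2/\sqrt{2d}$ under the two hypotheses are separated by $\Delta+\varepsilon-o(1)$. Hence $n_{\rm test}\le1$ for large $d$.

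Fix $\kappa>\sqrt2(\Delta+\varepsilon)$. Let $\theta$ be uniform on the sphere of radius $\rho$, and let $Y=\theta+\sigma g$ with $\sigma^2=\kappa/\sqrt d$. The affine function $A_w$ is nonpositive on the ball of radius $\rho_0$. So $A_w(\theta)>0$ requires $\langle v,\theta\rangle>\rho_0$, where $v$ is the unit gradient of $A_w$.

Decompose $\theta=t\,Y/|Y|+\theta_\perp$ orthogonally. Computing the angle between $\theta$ and $Y$ gives
$$|\theta_\perp|^2=\frac{\rho^2\sigma^2\chi^2_{d-1}}{(\rho+\sigma g_1)^2+\sigma^2\chi^2_{d-1}}=\kappa\sqrt d\,(1+o_P(1)),$$
where $g_1$ is standard normal and we used $\sqrt d=o(\rho^2)$. Since $t^2=\rho^2-|\theta_\perp|^2$,
$$\rho_0-|t|=\big(\kappa-\sqrt2(\Delta+\varepsilon)+o_P(1)\big)\frac{\sqrt d}{2\rho}\to\infty$$
in probability.

Given $Y$ and $t$, the direction of $\theta_\perp$ is uniform in $Y^\perp$. Thus $\langle v,\theta_\perp\rangle=O_P(d^{-1/4})$, uniformly over rules. It follows that $\mathbb P(\langle v,\theta\rangle>\rho_0)\to0$, so $n_{\rm ref}\ge\sqrt d/\kappa$ for large $d$. Finally let $\varepsilon\downarrow0$ and $\kappa\downarrow\sqrt2\Delta$. ∎

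**Lemma C.1.** *Let $y\in\{\pm1\}^b$ have pairwise uncorrelated coordinates, with $\sum_j|\mathbb Ey_j|\le b/4$. Let $t$ be independent of $y$ and uniform on $[-b^2,b^2]^b$. Any fixed nonnegative combination of the left sides of (1) is positive with probability at most $1/2+31/b$.*

*Proof.* Let the weights be $\lambda_j^+$, $\lambda_j^-$ and $\lambda_0$, not all zero. Put $\lambda_j=\lambda_j^++\lambda_j^-$. The combination equals $U+V$, where
$$U=\sum_j(\lambda_j^+-\lambda_j^-)y_j-\lambda_0b/2,\qquad V=\sum_j(\lambda_0-\lambda_j)t_j.$$
The variable $V$ is symmetric. Let $\eta=\max_j|\lambda_0-\lambda_j|$.

If $\eta\le\lambda_0/10$, then $\mathbb EU\le-\lambda_0b/5$ and $\operatorname{Var}U\le1.21\lambda_0^2b$. Hence $\mathbb P(U>0)\le31/b$, while $\mathbb P(V>0)\le1/2$.

If $\eta>\lambda_0/10$, then $U\le11\eta b$, and $V$ has density at most $1/(2\eta b^2)$. Hence $\mathbb P(V>-11\eta b)\le1/2+11/(2b)$. ∎

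**Lower bound in Theorem 4.2.** Use Example 2. The null implies $|y|^2\le b/2$, whereas every alternative has $|y|^2=b$. Let $Y$ denote the first $b$ coordinates of the observation. Then $|Y|^2-b/n$ has mean $|y|^2$ and variance $2b/n^2+4|y|^2/n$. Chebyshev's inequality gives $n_{\rm test}=O(b^{-1/2})$.

Now take $N=1/25$ and independent uniform priors on $y$ and $t$. Since $|b^{-3}t|\le b^{-1/2}$, replacing the last $b$ observed coordinates by pure noise changes all probabilities by $o(1)$.

After this replacement, the posterior leaves $t$ uniform and independent of $y$. It makes the $y_j$ independent, with means $\tanh(NY_j)$. Moreover,
$$\mathbb E|\tanh(NY_j)|\le\sqrt{N^2+N}<1/4.$$
By the law of large numbers, Lemma C.1 applies to the posterior with probability tending to one. The constraints $|y_j|\le1$ hold under every alternative, so their terms in $A_w$ are nonpositive. Hence $n_{\rm ref}\ge1/25$ for large $b$, and the ratio is $\Omega(\sqrt b)$. ∎

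## D Distribution-free upper bound

Let $n=n_{\rm test}$ and fix $Q\in\mathcal Q$. The coefficient set defining $\mathcal E$ is convex. It is also compact, because $P_1\psi_j<0$ for every $j$. Put
$$\eta=1-\min_{e\in\mathcal E}Q[1/e],\qquad G(e)=1-Q[e^{-1/2}].$$
For $e\in\mathcal E$, we have $(1+e)/2\in\mathcal E$ and $(1+e)/2\ge\sqrt e$. Therefore $G(e)\le\eta$.

*Step 1: $\eta\ge1/(17n)$.* Let $\varrho(Q,R)=\int\sqrt{dQ\,dR}$. Every null $R$ satisfies $\mathrm{TV}(Q^n,R^n)\ge1/2$. Hence $\varrho(Q,R)^n\le\sqrt3/2$, and so $\varrho(Q,R)\le\varrho_0:=1-1/(8n)$.

The function $\varrho(Q,\cdot)$ is concave, and $P_1$ satisfies the finitely many null constraints strictly. Lagrange duality provides $\lambda\ge0$ such that
$$\varrho(Q,R)-R\psi_\lambda\le\varrho_0\qquad\text{for every distribution }R.$$
Taking point masses shows that $\psi_\lambda\ge-1$. Thus $e=1+\psi_\lambda/2$ belongs to $\mathcal E$.

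Put $a=Q[1/e]$ and $M=Q[1/e^2]\ge a^2$. The choice $dR=dQ/(Me^2)$ gives
$$\sqrt M+(2-\varrho_0)M/a\le2.$$
Hence $a\le2/(3-\varrho_0)\le1-1/(17n)$.

*Step 2: learning $e$.* This step combines leave-one-out stability, as in [18], with the first-order property of log-optimal e-variables [19].

Let $\hat e$ maximize $\sum_{k=1}^{N+1}\log e(X_k)$ over $\mathcal E$. Let $\hat e^{(i)}$ be the maximizer with $X_i$ omitted. Break ties by least $|\lambda|$. First-order optimality gives
$$\sum_k\big(e(X_k)/\hat e(X_k)-1\big)\le0\qquad(e\in\mathcal E). \tag{10}$$
Apply this to a minimizer of $Q[1/e]$. Cauchy–Schwarz and Jensen's inequality then yield
$$\mathbb E\,\frac1{N+1}\sum_k\hat e(X_k)^{-1/2}\le\sqrt{1-\eta}\le1-\eta/2. \tag{11}$$

Consider the span in $\mathbb R^{N+1}$ of the vectors $(\psi_j(X_k)/\hat e(X_k))_k$. Let $h_i$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_ih_i\le l$.

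Fix $i$, and set $x_k=\hat e^{(i)}(X_k)/\hat e(X_k)-1$ and $y=x/\max(1,|x|)$. Both vectors lie in this span, so $|y_i|\le\sqrt{h_i}\,|y|$. By concavity and the optimality of $\hat e^{(i)}$, we have $\sum_{k\ne i}\log(1+y_k)\ge0$. Using (10) and $\log(1+z)\le z-z^2/4$ on $(-1,1]$, we obtain
$$\log(1+y_i)\le\sum_k\log(1+y_k)\le-|y|^2/4.$$

If $h_i\le1/100$, this gives $|y|^2/4\le2|y_i|\le2\sqrt{h_i}\,|y|$. Hence $|y|\le8\sqrt{h_i}<1$, so $y=x$ and $|x_i|\le8h_i$. If $h_i>1/100$, we use only that $e^{-1/2}\le\sqrt2$ on $\mathcal E$. In both cases,
$$\hat e^{(i)}(X_i)^{-1/2}-\hat e(X_i)^{-1/2}\le150h_i.$$

By exchangeability and (11), the maximizer $e_N$ on $N$ observations satisfies
$$\mathbb EG(e_N)\ge\frac\eta2-\frac{150\,l}{N+1}.$$
For $N=10200\,l\,n$, the right side is at least $\eta/4$. Since $G\le\eta$, we conclude that $\mathbb P(G(e_N)\ge\eta/8)\ge1/8$.

*Step 3: validation and testing.* On $n'$ fresh observations, Markov's inequality gives
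$$Q^{n'}\Big(\prod_ie(X_i)<1/\alpha\Big)\le\alpha^{-1/2}(1-G(e))^{n'}.$$
For a suitable $n'=O(n)$, this is at most $\beta/4$ whenever $G(e)\ge1/(136n)$.

Repeat Step 2 on $O(1)$ independent batches, so that some candidate has this property with probability at least $1-\beta/4$. By Hoeffding's inequality, $O(1)$ validation batches of size $n'$ estimate the power of every candidate to within $\beta/8$, with probability at least $1-\beta/4$.

On these events, the candidate with the highest estimated power has type-II error at most $\beta/2$. Apply its test to one more batch. The total type-II error is at most $\beta$, and the total sample size is $O(l\,n)$. ∎

## E Distribution-free lower bound

Use Example 3.

*Testing needs $O(1)$ observations.* Call two observations *consistent* if they are rows $(j,f)$ and $(j',f')$ with $f(j')=f'(j)$. Let $p_R$ be the probability that two independent draws from $R$ are not consistent. Under every alternative, $p_R\le2\delta$. We claim that $p_R\ge1/18$ under the null.

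Let $R_j^\pm$ be the mass of the rows with index $j$ and $\chi(f(0))=\pm1$. The null implies $\sum_j|R_j^+-R_j^-|\le1/2$. The rows have total mass at least $1-p_R$.

Draw $X\sim R$. If $X$ is a row, draw $X'$ from $R$ conditioned on being a row with the same index. Otherwise set $X'=X$. Then $X'\sim R$. The probability that $X$ and $X'$ are different rows is at least
$$\sum_j\frac{2R_j^+R_j^-}{R_j^++R_j^-}\ge\sum_j\min(R_j^+,R_j^-)\ge\frac{1/2-p_R}2.$$

On this event, their two polynomials agree at fewer than $b/4$ indices. Since $q_j\le2/b$, those indices carry mass at most $1/2$. An independent draw $X''$ is therefore inconsistent with at least one of $X$ and $X'$ with conditional probability at least $1/2$. A union bound gives
$$2p_R\ge(1/2-p_R)/4,$$
which proves the claim. Counting inconsistencies among $O(1)$ independent pairs now shows that $n_{\rm test}=O(1)$.

*A reference needs $\Omega(b)$ observations.* Give $H$ and $t$ independent uniform priors, and take $N=b/4-2$. With probability at least $1-N\delta=1-o(1)$, all observations are rows. On this event the posterior leaves $t$ uniform and independent of $H$. It makes $H$ uniform among the admissible polynomials having the observed rows.

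Let $S$ be the set of observed indices, and put $Z(x)=\prod_{i\in S}(x-i)$. The posterior of $H$ is invariant under adding
$$Z(x)Z(x')\big(s_0+s_1(x+x')\big),\qquad s_0,s_1\in\mathbb F.$$
Indeed, this polynomial is symmetric, has degree less than $b/4$ in each variable, and vanishes on the observed rows.

Adding it changes $H(j,0)$ by $Z(j)Z(0)(s_0+s_1j)$, and $Z(j)Z(0)\ne0$ for $j\notin S$. Hence the values $H(j,0)$, $j\notin S$, are uniform and pairwise independent. The remaining $|S|\le b/4$ values are known.

Lemma C.1 therefore applies to the posterior. The constraints $q_j\le2/b$ hold under every alternative, so their terms in $A_w$ are nonpositive. Thus $n_{\rm ref}\ge b/4-2$ for large $b$. Since $l=3b+2$, this completes the proof of Theorem 4.3. ∎
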